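# Testing Arbitrary Linear Dynamical Systems from One Trajectory: Optimal Rates and the Necessity of Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study goodness-of-fit testing for a $d$-dimensional Gaussian linear dynamical system observed along one trajectory, with no stability assumption. The finite-sample theory of unstable systems assumes *regularity*, meaning that every explosive eigenvalue has a one-dimensional eigenspace. Least squares is inconsistent without it. We determine when every method needs it.

If the noise covariance is known, regularity is unnecessary. Over all matrices, $\Theta(d/\varepsilon^2)$ steps are necessary and sufficient to test identity at Frobenius distance $\varepsilon$. The same rate holds for two-sample testing under a norm bound, which cannot be removed. In Bhattacharyya divergence, the optimal separation after $T$ steps is $\Theta(\sqrt{dT})$. If the noise covariance is unknown, a reference system can be tested consistently if and only if it is regular. In particular, no estimator is consistent on the full Gaussian vector autoregressive model when $d\ge2$.

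## 1 INTRODUCTION

This paper asks how long one must observe the system $x_{t+1}=Ax_t+w_t$ to decide whether $A$ equals a proposed matrix $A_0$. Either matrix may be explosive, may have large Jordan blocks, and may have repeated eigenvalues.

Two lines of work lead to the question. The first is single-trajectory testing of Markov chains. Daskalakis et al. (2018) began it for finite symmetric chains, using a distance derived from the Bhattacharyya divergence between trajectories (Kazakos, 1978). Cherapanamjeri and Bartlett (2019) removed the dependence on hitting times, and asked which assumptions make efficient testing possible in richer sequential models.

The second is system identification. Simchowitz et al. (2018) analyzed least squares when the spectral radius is at most one. Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) covered unstable matrices that are regular. For irregular matrices, such as $2I$ in two dimensions, least squares is inconsistent (Nielsen, 2008; Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). Phillips and Magdalinos restored consistency with instrumental variables in a model known to have a common explosive root. These results leave open whether regularity limits least squares or limits the data.

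Testing by first estimating $A$ inherits this restriction, and costs order $d^2/\varepsilon^2$ steps even for stable systems. Portmanteau tests avoid estimation (Hosking, 1980; Li et al., 2019), but their power is analyzed against stationary alternatives. We show that two residual statistics together have optimal power against all matrices.

Our other results come from the *bridges* of the system, which are the laws of its intermediate states given the surrounding ones. Conditioning on both neighbors of a state gives an exact fixed-design regression. This is the coding method of Besag (1974), applied to a Gaussian reciprocal process (Levy et al., 1990). In the other direction, inverting an explosive eigenvalue and adjusting the noise leaves the bridges unchanged. Such root flipping is classical for stationary Gaussian series (Rosenblatt, 2000). From a fixed initial state, any one flip is easy to detect because a mode stops growing. We show that an irregular system has a continuum of flips whose average cannot be detected reliably.

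The contributions are as follows.

- **Known noise.** Identity testing over all of $\mathbb R^{d\times d}$ takes $\Theta(d/\varepsilon^2)$ steps. The optimal separation in Bhattacharyya divergence is $\Theta(\sqrt{dT})$, which grows with $T$ although the number of parameters is fixed.
- **Two unknown systems.** Tolerant two-sample testing takes $\Theta(d/\varepsilon^2)$ steps under a fixed norm bound, and is impossible without one. The test uses an exactly unbiased estimator of $A$ that is valid for every matrix.
- **Unknown noise.** Regularity of the reference is necessary and sufficient for consistent testing.

Section 2 sets up the problems. Section 3 gives two bridge identities and the tests. Section 4 states the guarantees, and Section 5 lists what remains open. The proofs are in the Supplementary Materials.

## 2 PRELIMINARIES AND SETUP

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The law $\mathcal W_p(\nu)$ is that of $G^\top G$ for a $\nu\times p$ standard Gaussian matrix $G$.

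Unless stated otherwise, $c,C,d_0$ and the constants in $\lesssim$ are absolute. We write $Y=O_P(a)$ if, for every $\beta>0$, we have $\Pr(|Y|>C_\beta a)\le\beta$ with $C_\beta$ depending only on $\beta$.

### 2.2 Testing Problems

We observe $x_0,\dots,x_T\in\mathbb R^d$, where $x_0$ is arbitrary and deterministic, and
$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,\Sigma),\quad \Sigma\succ0 .$$
Let $\mathsf P_{A,\Sigma}$ be the law of $(x_1,\dots,x_T)$, and let $\mathsf P_A=\mathsf P_{A,I}$. Coordinates are chosen so that the reference system has noise covariance $I$.

An *identity test* distinguishes $\mathsf P_{A_0}$ from all systems far from it. We measure distance by $\|A-A_0\|_F$, or by the Bhattacharyya divergence
$$\mathrm{Bh}_T(A,A_0)=-\log\int\sqrt{d\mathsf P_A\,d\mathsf P_{A_0}} .$$
A *two-sample test* receives independent trajectories of length $T$ from two unknown systems. A test *succeeds* if both of its worst-case error probabilities are at most $1/3$.

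### 2.3 Background on Regularity

An eigenvalue $\lambda\in\mathbb C$ is *explosive* if $|\lambda|>1$. A matrix is *regular* if every explosive eigenvalue has geometric multiplicity one.

The basic irregular example is $\rho I$ with $\rho>1$ and $d\geq2$. Its expected Gram matrix grows exponentially in every direction, but each trajectory escapes along only one random direction.

## 3 BRIDGES AND TESTING METHODS

### 3.1 Bridge Identities

**Conditioning on both neighbors.** The first identity removes the temporal dependence from the regression.

**Proposition 1.** *Let $\Sigma=I$ and $J=I+A^\top A$.*

*(a) Let $\mathcal T\subset\{1,\dots,T-1\}$ contain no two consecutive times. Given the states outside $\mathcal T$, the states $x_t$ with $t\in\mathcal T$ are independent, and*
$$x_t\sim\mathcal N\big(J^{-1}(Ax_{t-1}+A^\top x_{t+1}),\,J^{-1}\big).$$

*(b) Let $Z$ be an $n\times p$ matrix, $n>p$, whose entries are distinct coordinates of $(x_1,\dots,x_T)$. There is a coupling with $W\sim\mathcal W_p(n-p)$ under which $Z^\top Z\succeq(1+\|A\|)^{-2}W$.*

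**Flipping explosive modes.** The second identity gives systems whose likelihood ratio depends only on the endpoints.

**Proposition 2.** *Suppose that $Q\in\mathbb R^{d\times k}$ has rank $k$ and $Q^\top A_0=FQ^\top$, where every eigenvalue of $F$ is explosive. Define*
$$G=\sum_{j\ge1}F^{-j}Q^\top Q(F^{-j})^\top,\quad R=QG^{-1}Q^\top,\quad \Sigma'=(I+R)^{-1},\quad A'=\Sigma'A_0 .$$
*Then $A_0-A'$ has rank $k$, and*
$$\frac{d\mathsf P_{A',\Sigma'}}{d\mathsf P_{A_0}}=|\det F|^{T}\exp\Big(\tfrac12x_0^\top Rx_0-\tfrac12x_T^\top Rx_T\Big).\tag{1}$$

For $A_0=\rho I$ and a unit vector $Q=u$, this gives $R=(\rho^2-1)uu^\top$ and the flipped system
$$A_u=\rho I-(\rho-\rho^{-1})uu^\top,\qquad \Sigma_u=I-(1-\rho^{-2})uu^\top .\tag{2}$$

### 3.2 Testing Methods

The first method examines the residuals under $A_0$. An alternative that makes the residuals large is caught by their energy. For every other alternative, their lag-one covariance estimates $A-A_0$.

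> **Algorithm 1 (identity test).** Input: $A_0$, $\varepsilon$, and a trajectory with $T=2n+2$.
> 1. Compute $r_t=x_{t+1}-A_0x_t$ for $0\le t<T$.
> 2. *Energy step.* Reject if $\sum_t|r_t|^2>dT+10\sqrt{dT}$.
> 3. For $I_1=\{1,\dots,n\}$ and $I_2=\{n+2,\dots,2n+1\}$, compute $H_j=\frac1n\sum_{t\in I_j}r_tr_{t-1}^\top$.
> 4. *Correlation step.* Reject if $\langle H_1,H_2\rangle>\varepsilon^2/2$. Otherwise accept.

With two unknown systems there are no residuals to examine. We use Proposition 1 to estimate each matrix instead.

> **Algorithm 2 (bridge estimator).** Input: a trajectory. Let $n=\lfloor T/3\rfloor$.
> 1. Let $Z$ have rows $(x_{3j-2}^\top,x_{3j}^\top)$ and let $Y$ have rows $x_{3j-1}^\top$, for $1\le j\le n$.
> 2. Compute $\hat B=Y^\top Z(Z^\top Z)^{-1}$, and let $\hat B_1$ be its left $d\times d$ block.
> 3. Return $\hat A=(n-3d-1)\big[(Y-Z\hat B^\top)^\top(Y-Z\hat B^\top)\big]^{-1}\hat B_1$.

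The *two-sample test* applies Algorithm 2 to each half of each trajectory. With estimates $\hat A_1,\hat A_2$ from one trajectory and $\hat A_1',\hat A_2'$ from the other, it rejects if
$$\langle\hat A_1-\hat A_1',\hat A_2-\hat A_2'\rangle>5\varepsilon^2/8 .$$

When the noise covariance is unknown, we use the *likelihood test*. It accepts exactly when
$$\sup_{\|A-A_0\|_F\ge\varepsilon,\ \Sigma\succ0}\ \frac{d\mathsf P_{A,\Sigma}}{d\mathsf P_{A_0}}\le\frac1T .\tag{3}$$

## 4 SAMPLE COMPLEXITY RESULTS

The first three theorems concern known noise.

**Assumption 1.** Every system under consideration has $\Sigma=I$.

**Theorem 1.** *Suppose Assumption 1 holds and $0<\varepsilon\le1/3$.*

*(a) If $T\ge Cd/\varepsilon^2$, then for every $A_0$ and $x_0$, Algorithm 1 succeeds in testing $A=A_0$ against $\|A-A_0\|_F\ge\varepsilon$.*

*(b) If $T\le cd/\varepsilon^2$, there is a reference for which no test succeeds from $x_0=0$. For $d\ge d_0$, one can take the explosive reference $\rho I$ with $\rho-\rho^{-1}=\varepsilon$.*

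The constant in (a) does not depend on the norm, spectrum or conditioning of either matrix.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) For every $A_0$, $x_0$ and $T$, the energy step succeeds against all $A$ with $\mathrm{Bh}_T(A,A_0)\ge C\sqrt{dT}$.*

*(b) For $T\ge d\ge d_0$ and $x_0=0$, there is a reference $A_0=\rho I$ for which no test succeeds against all $A$ with $\mathrm{Bh}_T(A,A_0)\ge c\sqrt{dT}$.*

For comparison, separation $O(d)$ suffices when $\|A_0\|\le1/2$ (Remark 1). At the reference in (b), each alternative alone can be distinguished with error $e^{-c\sqrt{dT}}$, yet no single test handles them all.

**Proposition 3.** *Suppose Assumption 1 holds and $T\ge30d$. For every $A$ and $x_0$, Algorithm 2 satisfies $\mathbb E\hat A=A$. Moreover, for every fixed matrix $U$,*
$$\mathbb E\langle U,\hat A-A\rangle^2\le \frac{C(1+\|A\|)^4\|U\|_F^2}{T}.$$

In particular, $\mathbb E\|\hat A-A\|_F^2\lesssim(1+\|A\|)^4d^2/T$, including at the matrices where least squares is inconsistent.

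**Theorem 3.** *Suppose Assumption 1 holds, $0<\varepsilon\le1/3$, and $\|A\|,\|A'\|\le M$, where $M\ge2$.*

*(a) If $T\ge CM^4d/\varepsilon^2$, the two-sample test succeeds in distinguishing $\|A-A'\|_F\le\varepsilon/2$ from $\|A-A'\|_F\ge\varepsilon$, from any initial states.*

*(b) If $d\ge d_0$ and $T\le cM^2d/\varepsilon^2$, no test succeeds from zero initial states, even for the null hypothesis $A=A'$.*

The two-sample rate is therefore $\Theta(d/\varepsilon^2)$ for each fixed $M$. Unlike identity testing, two-sample testing has no finite sample complexity over all matrices.

We now drop Assumption 1. The null law is still $\mathsf P_{A_0}$, but alternatives may have any noise covariance.

**Theorem 4.** *Fix $A_0$ and $x_0$.*

*(a) Suppose $A_0$ is regular. For every $\varepsilon>0$, the type I error of test (3) tends to zero as $T\to\infty$. Its type II error is at most $1/T$ at every $(A,\Sigma)$ with $\|A-A_0\|_F\ge\varepsilon$.*

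*(b) Suppose $A_0$ is irregular. There exist $\varepsilon,\kappa>0$ and a probability measure $\mu$, supported on a compact set of systems with $\|A-A_0\|_F\ge\varepsilon$ and $\Sigma\succ0$, such that for every $T$ and every test,*
$$\mathsf P_{A_0}(\text{reject})+\int\mathsf P_{A,\Sigma}(\text{accept})\,d\mu\ge\kappa .$$

*(c) For $A_0=\rho I$ with $\rho>1$ and $x_0=0$, this inequality holds with $\varepsilon=\rho-\rho^{-1}$ and $\kappa=1-C/\sqrt d$.*

The measure $\mu$ does not depend on $T$, so even pointwise consistency fails.

**Corollary 1.** *For $d\ge2$ and any fixed $x_0$, no estimator satisfies $\hat A_T\to A$ in probability at every $(A,\Sigma)$.*

## 5 CONCLUSION

With known noise covariance, every linear system can be tested at the optimal rate without stability or regularity. With unknown covariance, regularity is exactly the condition for consistent testing.

Three questions remain. Theorem 3 places the exponent of $M$ between two and four without determining it. Theorem 4(a) gives no finite-sample rate for the type I error. Finally, both bridge identities use Gaussian noise, and other noise laws may behave differently.

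# Supplementary Materials

## A PROOF OF RESULTS IN SECTION 3

### A.1 Proof of Proposition 1

(a) The density is proportional to $\exp(-\frac12\sum_t|x_{t+1}-Ax_t|^2)$. The terms of the sum that involve $x_t$ equal
$$x_t^\top Jx_t-2x_t^\top(Ax_{t-1}+A^\top x_{t+1}),$$
up to a quantity free of $x_t$. No term involves two times in $\mathcal T$. Completing the square gives the claim.

(b) The linear part of the map $(x_1,\dots,x_T)\mapsto(w_0,\dots,w_{T-1})$ has norm at most $1+\|A\|$. Hence the trajectory has covariance at least $\sigma^2I$, where $\sigma=(1+\|A\|)^{-1}$. We can therefore realize $Z=Z'+\sigma G$, with $G$ standard Gaussian and independent of $Z'$.

Let $O$ be a function of $Z'$ with $n-p$ orthonormal columns, all orthogonal to the columns of $Z'$. Then
$$Z^\top Z\succeq Z^\top OO^\top Z=\sigma^2(O^\top G)^\top(O^\top G),$$
and $O^\top G$ is standard Gaussian. ∎

### A.2 Proof of Proposition 2

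By definition, $FGF^\top=G+Q^\top Q$. The Woodbury identity and the determinant lemma give
$$I-\Sigma'=Q(FGF^\top)^{-1}Q^\top,\qquad \det(I+R)=(\det F)^2 .$$
Using $Q^\top A_0=FQ^\top$, we see that $A_0-A'=Q(FGF^\top)^{-1}FQ^\top$ has rank $k$, and that $A_0^\top(I-\Sigma')A_0=R$. Therefore, for all $x,y$,
$$\begin{aligned}(y-A'x)^\top(I+R)(y-A'x)&=y^\top(I+R)y-2y^\top A_0x+x^\top A_0^\top\Sigma'A_0x\\&=|y-A_0x|^2+y^\top Ry-x^\top Rx .\end{aligned}$$
The ratio of the transition densities is thus $|\det F|\exp(\frac12x^\top Rx-\frac12y^\top Ry)$. Its product along the trajectory telescopes to (1). ∎

## B PROOF OF RESULTS IN SECTION 4

### B.1 Preliminaries and Basic Tools

We use five standard facts.

**(F1)** An $n\times p$ standard Gaussian matrix satisfies $\mathbb E\|G\|\le\sqrt n+\sqrt p$ and $\Pr(\|G\|>\sqrt n+\sqrt p+s)\le e^{-s^2/2}$ (Davidson and Szarek, 2001).

**(F2)** Let $W\sim\mathcal W_m(\nu)$ with $p=\nu-m>3$. Then $K=(p-1)W^{-1}$ has mean $I$, and (von Rosen, 1988)
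$$\operatorname{Cov}(K_{ij},K_{kl})=\frac{2\delta_{ij}\delta_{kl}+(p-1)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})}{p(p-3)} .$$

**(F3)** If $\omega$ is uniform on the unit sphere of $\mathbb R^m$, then $\mathbb Ee^{s\omega_1^2}\le(1-2s/m)^{-1/2}$ for $0\le s<m/2$. This holds because the even moments of $\omega_1$ are at most those of $\mathcal N(0,1/m)$.

**(F4)** Let $x_t$ be predictable, and let $\eta_t$ be standard normal given the past. Put $V=\sum_{t<T}x_tx_t^\top$ and $s=\sum_{t<T}\eta_tx_t$. For deterministic $\Lambda\succ0$, with probability at least $1-\beta$,
$$s^\top(\Lambda+V)^{-1}s\le\log\frac{\det(\Lambda+V)}{\det\Lambda}+2\log\frac1\beta$$
(Abbasi-Yadkori et al., 2011, Theorem 1).

**(F5)** For any priors on the two hypotheses, the two average errors of a test sum to at least $1-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the mixtures.

Under Assumption 1, write
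$$\Delta=A-A_0,\qquad y_t=\Delta x_t,\qquad S=\sum_{t<T}\mathbb E_A|y_t|^2 .$$
The residuals of Algorithm 1 are then $r_t=w_t+y_t$.

**Lemma 1.** *The energy step rejects with probability at most $0.02$ when $A=A_0$. There is an absolute constant $K_0$ such that it rejects with probability at least $0.95$ whenever $S\ge K_0\sqrt{dT}$.*

*Proof.* The vector $y=(y_t)_{t<T}$ is Gaussian. In an orthonormal basis that diagonalizes its covariance, let $m_i$ and $\sigma_i^2$ be its coordinate means and variances. Since $e^{-z}\le(1+2z)^{-1/2}$ for $z\geq0$,
$$\mathbb Ee^{-s|y|^2}=\prod_i\frac{e^{-sm_i^2/(1+2s\sigma_i^2)}}{\sqrt{1+2s\sigma_i^2}}\le\prod_i\big(1+2s(\sigma_i^2+m_i^2)\big)^{-1/2}\le(1+2sS)^{-1/2}.$$
For $S>0$, taking $s=1/(2\eta S)$ gives $\Pr(|y|^2\le\eta S)\le\sqrt{e\eta}$.

Now decompose
$$\sum_t|r_t|^2-dT=\Big(\sum_t|w_t|^2-dT\Big)+2\sum_tw_t^\top y_t+|y|^2 .$$
The first term is centered with variance $2dT$, so Chebyshev's inequality proves the null claim. The second is a martingale with variance $4S$. With probability at least $0.95$, the total is at least
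$$-10\sqrt{dT}-20\sqrt S+10^{-4}S .$$
This exceeds $10\sqrt{dT}$ if $K_0$ is large enough. ∎

**Lemma 2.** *Let $u$ be a uniform unit vector and let $0<\theta\le1$. The mixture of $\mathcal N(0,I-(1-\theta)uu^\top)$ over $u$ is within $C/\sqrt d$ of $\mathcal N(0,I)$ in total variation.*

*Proof.* We may assume $d\ge3$. Both laws are rotation invariant, so it suffices to compare their squared norms. These are distributed as $X+\theta g^2$ and $X+g^2$, where $X\sim\chi^2_{d-1}$ and $g\sim\mathcal N(0,1)$ are independent.

The density of $X$ is unimodal with maximum at most $C/\sqrt d$. Shifting it by $s$ therefore changes its law by at most $C|s|/\sqrt d$. Condition on $g$ and average. ∎

The next lemma combines a flip with the usual second-moment calculation for a spiked covariance (see Berthet and Rigollet, 2013).

**Lemma 3.** *Let $d\ge d_0$, $x_0=0$, $\rho>1$ and $b=\rho^2-1\le1/2$. Suppose $Tb^2\le d/200$. Then, for $A_u$ in (2) and uniform $u$,*
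$$\mathrm{TV}\big(\mathsf P_{\rho I},\ \mathbb E_u\mathsf P_{A_u}\big)<1/3 .$$
*Moreover, every unit vector $u$ satisfies $\mathrm{Bh}_T(A_u,\rho I)\ge\frac{T-1}4\log(1+b)-\frac12\log2$.*

*Proof.* Under $\mathsf P_{\rho I}$, the $d$ coordinate paths are independent copies of a nondegenerate centered Gaussian vector. Its last entry has variance $s=(\rho^{2T}-1)/b$. An invertible linear map acting on the time index therefore turns the trajectory into independent standard Gaussian vectors
$$g=x_T/\sqrt s,\qquad e_1,\dots,e_{T-1}\in\mathbb R^d .$$

By (1), passing to $\mathsf P_{A_u,\Sigma_u}$ changes only the variance of $u^\top g$, which becomes $(1+bs)^{-1}=\rho^{-2T}$. Multiplying the $u$-component of every state by $\rho$ turns $\mathsf P_{A_u,\Sigma_u}$ into $\mathsf P_{A_u}$. Under $\mathsf P_{A_u}$, the vectors are thus still independent, with
$$g\sim\mathcal N(0,I-(1-\theta)uu^\top),\qquad e_j\sim\mathcal N(0,I+buu^\top),\qquad\theta=\rho^{2-2T}\le1 .$$

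The Bhattacharyya coefficient between the two laws of $u^\top g$ is $(2\sqrt\theta/(1+\theta))^{1/2}\le\sqrt2\,\theta^{1/4}$. Data processing gives the second claim.

For the first claim, Lemma 2 bounds the distance between the marginals of $g$. It remains to compare the laws of $(e_j)$ given $g$.

The posterior density of $u$ is proportional to $\exp(-\frac12(\theta^{-1}-1)(u^\top g)^2)$. Write $u=\tau g/|g|+\sqrt{1-\tau^2}\,\omega$. Under the posterior, $\omega$ is uniform on the unit sphere of $g^\perp$ and independent of $\tau$. The posterior weight is nonincreasing in $\tau^2$, so $\tau^2$ is stochastically no larger than under the prior.

Two independent posterior draws satisfy $(u^\top u')^2\le2\tau^2+2(\omega^\top\omega')^2$. Gaussian integration and (F3) now bound the conditional $\chi^2$-divergence:
$$1+\chi^2=\mathbb E\big(1-b^2(u^\top u')^2\big)^{-(T-1)/2}\le\mathbb Ee^{Tb^2(u^\top u')^2}\le\Big(1-\frac{4Tb^2}{d-1}\Big)^{-1}\le\frac{25}{24}.$$
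The conditional total variation is at most $\frac12\sqrt{1/24}<0.11$. The total is at most $0.11+C/\sqrt d$, which is below $1/3$ for $d\ge d_0$. ∎

### B.2 Proof of Theorem 1

(a) Put $\delta=\|\Delta\|_F$ and $\zeta=\sqrt{d/n}\le1$. By Lemma 1, it suffices to analyze the correlation step when $S<K_0\sqrt{dT}$. This case includes the null hypothesis, and in it $S/n\lesssim\zeta$. We will show that
$$\langle H_1,H_2\rangle=\delta^2+O_P(\delta\zeta+\zeta^2).\tag{4}$$
When $\zeta/\varepsilon$ is a small enough constant, (4) places the statistic on the correct side of $\varepsilon^2/2$ with probability at least $0.9$. This holds both for $\delta=0$ and for $\delta\ge\varepsilon$, so (4) proves the claim.

*Decomposition.* For $t\ge1$, write $y_t=q_t+\Delta w_{t-1}$ with $q_t=\Delta Ax_{t-1}$. The two terms are independent and the second is centered, so $\mathbb E|y_t|^2=\mathbb E|q_t|^2+\delta^2$. Hence
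$$\sum_t\mathbb E|q_t|^2\le S,\qquad \delta^2\le S/(T-1)\lesssim1 .$$
Expanding $r_tr_{t-1}^\top$ gives $H_j=\Delta+N_j+E_j$, where $N_j=\frac1n\sum_{t\in I_j}w_tw_{t-1}^\top$ and
$$nE_j=\sum_{I_j}w_ty_{t-1}^\top+\sum_{I_j}q_tw_{t-1}^\top+\Delta\sum_{I_j}(w_{t-1}w_{t-1}^\top-I)+\sum_{I_j}y_ty_{t-1}^\top .\tag{5}$$

The first three sums are martingales. Their expected squared Frobenius norms are at most $dS$, $dS$ and $n(d+1)\delta^2$. The fourth has expected Frobenius norm at most $S$. It follows that $\|E_j\|_F=O_P(\zeta)$.

*The noise matrices.* For every fixed $U$, we have $\mathbb E\langle U,N_j\rangle^2=\|U\|_F^2/n$. In particular, $\|N_1\|_F=O_P(d/\sqrt n)$.

Split $nN_1$ according to the parity of $t$. Each part has the form $G^\top G'$ for independent standard Gaussian matrices with $d$ columns and at most $n$ rows. Given $G$, this has the law of $(G^\top G)^{1/2}$ times a $d\times d$ standard Gaussian matrix. By (F1), $\|N_1\|=O_P(\zeta)$.

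*The inner product.* We have
$$\langle H_1,H_2\rangle=\langle\Delta+E_1,\Delta+E_2\rangle+\langle N_1,\Delta\rangle+\langle H_1,N_2\rangle+\langle N_1,E_2\rangle .$$
The first term is $\delta^2+O_P(\delta\zeta+\zeta^2)$, and the second is $O_P(\delta/\sqrt n)$. Since $N_2$ is independent of $H_1$, the third is
$$O_P\big((\delta+d/\sqrt n+\zeta)/\sqrt n\big)=O_P(\delta\zeta+\zeta^2).$$

For the fourth, let $U=N_1/\|N_1\|$, which depends only on $w_0,\dots,w_n$. Its inner products with the first three sums in (5), for $j=2$, are still martingales. Their second moments are at most $S$, $S$ and $2n\delta^2$. Its inner product with the fourth sum has absolute value at most $\sum_t|y_t|^2$. Thus
$$\langle U,E_2\rangle=O_P\big((\sqrt S+\delta\sqrt n+S)/n\big)=O_P(\zeta).$$
Multiplying by $\|N_1\|$ gives $O_P(\zeta^2)$, which proves (4).

(b) For $d\ge d_0$, choose $\rho>1$ with $\rho-\rho^{-1}=\varepsilon$. Then $\|A_u-\rho I\|_F=\varepsilon$ and $b=\rho\varepsilon\le1.2\varepsilon$. If $T\le d/(300\varepsilon^2)$, Lemma 3 and (F5) rule out a successful test.

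For $d<d_0$, compare $A_0=0$ with $A=\varepsilon uu^\top$ for a fixed unit vector $u$. Here $D_{\rm KL}(\mathsf P_0\|\mathsf P_A)\le T\varepsilon^2/2$, and Pinsker's inequality gives the result after decreasing $c$. ∎

### B.3 Proof of Theorem 2

(a) The map from the trajectory to the residual vector is an affine bijection. Under $A_0$, the residual vector is standard Gaussian. Under $A$, it has a law $\mathcal N(m,\Omega)$.

Since $r_t-w_t$ depends only on earlier noise, $\det\Omega=1$. Also $|m|^2+\operatorname{tr}\Omega=dT+S$. The Gaussian formula for the divergence and the inequality $\log z\le z-1$ give
$$\mathrm{Bh}_T(A,A_0)=\tfrac14m^\top(I+\Omega)^{-1}m+\tfrac12\log\det\tfrac{I+\Omega}2\le\frac S4 .\tag{6}$$
Now apply Lemma 1.

(b) Apply Lemma 3 with $b=\sqrt{d/(200T)}$. For large enough $d_0$, every $A_u$ has divergence at least $c\sqrt{dT}$ from $\rho I$. Conclude with (F5). ∎

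**Remark 1.** Let $x_0=0$ and $\|A_0\|\le1/2$. If $\|\Delta\|_F\le\varepsilon\le1/3$, then $\|A\|\le5/6$, so $\mathbb E x_tx_t^\top\preceq4I$. By (6), $\mathrm{Bh}_T\le T\varepsilon^2$. Taking $\varepsilon^2=Cd/T$ in Theorem 1 therefore gives separation $O(d)$ whenever $T\ge9Cd$.

### B.4 Proof of Proposition 3

Here $n\ge10d$. By Proposition 1(a), given $Z$, the matrix $Y$ follows a Gaussian linear model with coefficient matrix $J^{-1}[A,\ A^\top]$ and noise covariance $J^{-1}$. The fitted coefficients and the residuals are therefore independent given $Z$.

Let $D$ be the upper left $d\times d$ block of $(Z^\top Z)^{-1}$. Then
$$\hat B_1=J^{-1}A+J^{-1/2}GD^{1/2},\qquad (Y-Z\hat B^\top)^\top(Y-Z\hat B^\top)=J^{-1/2}WJ^{-1/2}.$$
Here $G$ is a $d\times d$ standard Gaussian matrix, $W\sim\mathcal W_d(n-2d)$, and $G,W,D$ are independent. With $K=(n-3d-1)W^{-1}$,
$$\hat A-A=J^{1/2}(K-I)J^{-1/2}A+J^{1/2}KGD^{1/2}.\tag{7}$$

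By (F2) and $(\operatorname{tr}U)^2\le d\|U\|_F^2$, we have $\mathbb EK=I$ and $\operatorname{Var}\langle U,K\rangle\lesssim\|U\|_F^2/n$. For a unit vector $v$, summing over the coordinates of $(K-I)v$ gives $\mathbb E|(K-I)v|^2\lesssim d/n$. Hence $\mathbb EK^2\preceq CI$. Proposition 1(b) and (F2) give
$$\mathbb ED\preceq\frac{(1+\|A\|)^2}{n-4d-1}\,I .$$

Both terms of (7) are thus square integrable and centered. Also $I\preceq J\preceq(1+\|A\|)^2I$. The inner product of the first term with $U$ has variance at most $C\|J^{1/2}UA^\top J^{-1/2}\|_F^2/n$. That of the second has variance $\mathbb E\|KJ^{1/2}UD^{1/2}\|_F^2$. Each is at most $C(1+\|A\|)^4\|U\|_F^2/n$. ∎

### B.5 Proof of Theorem 3

(a) We use the inner-product argument familiar from two-sample testing of means (Chen and Qin, 2010). Put
$$\Delta=A-A',\qquad\delta=\|\Delta\|_F,\qquad E_j=\hat A_j-\hat A_j'-\Delta .$$
By Proposition 3, $E_1$ is centered and has variance at most $v=CM^4/T$ in every unit Frobenius direction. The proposition holds for every initial state, so the same is true of $E_2$ given the first halves of the trajectories.

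The statistic equals $\delta^2+\langle E_1,\Delta\rangle+\langle\Delta+E_1,E_2\rangle$. Its mean is $\delta^2$ and its variance is at most $2v\delta^2+d^2v^2$. Chebyshev's inequality proves the claim once $dv/\varepsilon^2$ is a small enough constant.

(b) Let $M_0$ be a large absolute constant. For $M\le M_0$, use Theorem 1(b). Its matrices have norm at most $2$, and an identity tester can simulate a second trajectory from the reference. Assume from now on that $M>M_0$.

*The priors.* Let $k=\lfloor d/2\rfloor$ and $\rho=M/2$. For $B\in\mathbb R^{k\times k}$, define
$$A_B=\begin{pmatrix}0&B\\0&\rho I\end{pmatrix},$$
padded with zeros if $d$ is odd. Let $B$ and $H$ have independent centered Gaussian entries, with standard deviations $\tau=M/(10\sqrt k)$ and $\gamma=2\varepsilon/k$ respectively. The null pair is $(A_B,A_B)$, and the alternative pair is $(A_B,A_{B+H})$.

For large $d_0$, with probability at least $0.99$ we have $\|B\|\le0.3M$ and $\varepsilon\le\|H\|_F\le3\varepsilon$. On this event both pairs satisfy their promises. By (F5), it suffices to show that the two mixtures are within $0.3$ in total variation.

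*The designs.* The second blocks $q_t,q_t'$ of the states are independent trajectories of $\rho I$, and are independent of $(B,H)$. Let $X$ and $X'$ have rows $q_t^\top$ and $q_t'^\top$, for $0\le t<T$. The first blocks of the data are $XB^\top$ and $X'B'^\top$ plus independent standard Gaussian noise, where $B'=B$ or $B'=B+H$.

Put $\xi=q_T/|q_T|$ and $\xi'=q_T'/|q_T'|$. These are independent uniform unit vectors. Given $q_T$, the $k-1$ coordinate paths of $(q_1,\dots,q_{T-1})$ orthogonal to $\xi$ are independent and centered Gaussian. Each has a tridiagonal precision matrix with diagonal $1+\rho^2$ and off-diagonal $-\rho$. This matrix is at least $(\rho-1)^2I$, so (F1) gives
$$\mathbb E\|X(I-\xi\xi^\top)\|\le\frac{\sqrt T+\sqrt k}{\rho-1}.$$
Consequently, with probability at least $0.9$,
$$|\xi^\top\xi'|\le\tfrac12,\qquad \|X(I-\xi\xi^\top)\|^2+\|X'(I-\xi'\xi'^\top)\|^2\lesssim\frac{T+k}{M^2}.\tag{8}$$

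*Comparing the mixtures.* Condition on second blocks that satisfy (8). Choose $a$ with $a^\top\xi=0$, $a^\top\xi'=1$ and $|a|\le2$. Set $\tilde B=B+H\xi'a^\top$. Under the alternative, the stacked first blocks equal
$$\begin{pmatrix}X\\X'\end{pmatrix}\tilde B^\top+LH^\top+\text{noise},\qquad L=\begin{pmatrix}-Xa\xi'^\top\\X'(I-a\xi'^\top)\end{pmatrix}.$$
The vector $a$ is orthogonal to $\xi$, and the range of $I-a\xi'^\top$ is orthogonal to $\xi'$. Hence $\|L\|^2\lesssim(T+k)/M^2$.

Given $H$, the law of $\tilde B$ is a shift of the prior of $B$. Replacing $\tilde B$ by a prior draw independent of $H$ therefore costs at most
$$\frac{\mathbb E\|H\xi'a^\top\|_F}{2\tau}\le\frac{20\varepsilon}M\le0.1$$
in total variation.

After this replacement, condition on $\tilde B$. The $k$ columns of the remainder are independent with law $\mathcal N(0,I+\gamma^2LL^\top)$. Under the null they are independent standard Gaussian vectors. Since $L$ has rank at most $k$ and $z-\log(1+z)\le z^2/2$ for $z\ge0$, the KL divergence is at most $k^2\gamma^4\|L\|^4/4$. Pinsker's inequality bounds the remaining distance by
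$$k\gamma^2\|L\|^2\lesssim\frac{\varepsilon^2(T+k)}{kM^2}.$$
This is at most $0.1$ when $c$ is small and $M_0$ is large. The failure of (8), the replacement and this last comparison together contribute at most $0.3$. ∎

### B.6 Proof of Theorem 4 and Corollary 1

In parts (a) and (b), constants may depend on $A_0$, $x_0$ and $\varepsilon$, but not on $T$.

**(a)** On the acceptance region, every alternative density is at most $1/T$ times the null density. This proves the type II bound.

For the type I error, work under $\mathsf P_{A_0}$. Let $X$ and $W$ have rows $x_t^\top$ and $w_t^\top$, for $0\le t<T$. Define
$$V=X^\top X,\qquad\Gamma=\mathbb EV,\qquad\Pi=XV^{-1}X^\top,\qquad h=\sum_i\log\max(1,|\lambda_i(A_0)|).$$
All random inequalities below hold with probability tending to one. Proposition 1(b) gives $V\succeq c_1TI$ for some $c_1>0$.

*Step 1: the determinant of $V$.* This step uses regularity, as in the least-squares analyses cited in Section 1. Choose a real basis in which $A_0=\operatorname{diag}(A_1,A_2)$, where the $k\times k$ block $A_1$ carries exactly the explosive eigenvalues.

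Suppose $k\geq1$. The first block of $x_t$ is $A_1^t\xi_t$, where $\xi_t$ converges almost surely to a nondegenerate Gaussian vector $\xi$. The last $k$ such blocks before time $T$ form the matrix
$$A_1^{T-k}\,[\xi_{T-k},\ A_1\xi_{T-k+1},\ \dots,\ A_1^{k-1}\xi_{T-1}].$$
Regularity means that $A_1$ has a cyclic vector. Thus $\det[\xi,A_1\xi,\dots,A_1^{k-1}\xi]$ is a nonzero polynomial in $\xi$, and is almost surely nonzero. The explosive block of $V$ therefore has determinant at least $e^{2hT}/T$.

The smallest eigenvalue of its Schur complement is at least that of $V$ in the same basis. Hence $\det V\ge e^{2hT}T^{-O(1)}$. For $k=0$, this bound follows directly from $V\succeq c_1TI$.

*Step 2: the projected noise.* In a complex Jordan basis, the $i$th diagonal entry of $\Gamma$ is at most $T^{O(1)}\max(1,|\lambda_i|)^{2T}$. Hadamard's inequality gives $\det\Gamma\le e^{2hT}T^{O(1)}$.

The matrix $\Gamma^{-1/2}V\Gamma^{-1/2}$ has expected trace $d$, so its eigenvalues are at most $T$. By Step 1, their product is at least $T^{-O(1)}$. For some constant $m$, it follows that
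$$\Lambda:=T^{-m}\Gamma\preceq V\preceq T\,\Gamma .$$
Apply (F4) to each column of $W$, with $\beta=1/T$. Since $V^{-1}\preceq2(\Lambda+V)^{-1}$, we obtain $\|\Pi W\|_F^2=O(\log T)$.

*Step 3: the likelihood ratio.* For $\Delta=A-A_0$, put $E=\Pi W-X\Delta^\top$. The residual covariance under $A$ is
$$\hat\Sigma_A=\tfrac1T(W-X\Delta^\top)^\top(W-X\Delta^\top)=\tfrac1TW^\top(I-\Pi)W+\tfrac1TE^\top E .$$
The first term does not depend on $A$ and converges to $I$ in probability. Uniformly over $\|\Delta\|_F\ge\varepsilon$,
$$\|E\|_F\ge\varepsilon\sqrt{c_1T}-\|\Pi W\|_F\ge\tfrac12\varepsilon\sqrt{c_1T}.$$
Since $\det(I+N)\ge1+\operatorname{tr}N$ for $N\succeq0$, we get $\log\det\hat\Sigma_A\ge\log(1+c_1\varepsilon^2/4)-o(1)$, uniformly over these $A$. Maximizing over $\Sigma$ gives
$$\sup_\Sigma\log\frac{d\mathsf P_{A,\Sigma}}{d\mathsf P_{A_0}}=\frac T2\Big(\frac{\|W\|_F^2}T-d-\log\det\hat\Sigma_A\Big)\le-c_2T$$
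for some $c_2>0$. Test (3) therefore accepts with probability tending to one.

**(b)** Let $\lambda$ be an explosive eigenvalue of geometric multiplicity at least two. Set $(\mathbb F,k)=(\mathbb R,1)$ if $\lambda$ is real, and $(\mathbb F,k)=(\mathbb C,2)$ otherwise. Choose linearly independent $v_1,v_2\in\mathbb F^d$ with $v_i^\top A_0=\lambda v_i^\top$. For $a$ on the unit sphere of $\mathbb F^2$, put $v_a=a_1v_1+a_2v_2$.

In the real case, let $Q_a=v_a$. In the complex case, let $Q_a=[\operatorname{Re}v_a,\operatorname{Im}v_a]$, which has rank two because $\lambda$ is not real. In both cases $Q_a^\top A_0=FQ_a^\top$, where $F$ represents multiplication by $\lambda$. Also $|\det F|=|\lambda|^k$ and $|Q_a^\top x|=|v_a^\top x|$.

Proposition 2 gives systems $(A_a',\Sigma_a')$ that depend continuously on $a$. By compactness, $\varepsilon:=\min_a\|A_a'-A_0\|_F$ is positive and $\max_a\|G_a^{-1}\|$ is finite. Let $\mu$ be the law of $(A_a',\Sigma_a')$ for uniform $a$.

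Write $z=(v_1^\top x_T,v_2^\top x_T)$. By (1), the mixture likelihood ratio $\ell$ satisfies
$$\ell\ge|\lambda|^{kT}\,\mathbb E_a\exp\big(-C_1|a_1z_1+a_2z_2|^2\big)$$
for some constant $C_1$.

In the real case, $|a_1z_1+a_2z_2|/|z|$ is the absolute cosine of a uniform angle. In the complex case, its square is uniform on $[0,1]$. In either case,
$$\Pr_a\big(|a_1z_1+a_2z_2|\le1\big)\ge\tfrac2\pi\min(1,|z|^{-k}).$$

Under the null, each $v_i^\top x_t$ is a scalar autoregression with coefficient $\lambda$, so $\mathbb E|z|^2\le C_2|\lambda|^{2T}$. With null probability at least $1/2$, we then have $|z|^2\le2C_2|\lambda|^{2T}$. On this event $\ell\ge c_3$, for a constant $c_3>0$. Therefore
$$1-\mathrm{TV}\Big(\mathsf P_{A_0},\int\mathsf P_{A,\Sigma}\,d\mu\Big)=\mathbb E_{A_0}\min(1,\ell)\ge\tfrac12\min(1,c_3).$$
The claim follows from (F5).

**(c)** Use the flips (2) with uniform $u$. By (1), they all have the same conditional law given $x_T$ as the null. As computed in the proof of Lemma 3, the normalized endpoint has covariance $I-(1-\rho^{-2T})uu^\top$. Apply Lemma 2 and (F5). ∎

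*Proof of Corollary 1.* Suppose such an estimator exists. Take $A_0=2I$, with $\varepsilon,\kappa,\mu$ from Theorem 4(b), and reject when $\|\hat A_T-A_0\|_F\ge\varepsilon/2$. The type I error tends to zero. The type II error tends to zero at every point of the support of $\mu$, so its integral tends to zero by dominated convergence. This contradicts $\kappa>0$. ∎
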